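\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\ex}{\uparrow}
\newcommand{\To}{\Rightarrow}
\newcommand{\val}[1]{\lVert #1\rVert}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\Old}{\mathsf{S5}^{\bowtie}}
\newcommand{\Sys}{\mathsf{S5}^{\uparrow}_{\Theta}}

\title{Impure Simplicial Complexes:\\ Complete Axiomatization of Distributed and Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

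\begin{document}
\maketitle

\begin{abstract}
\noindent Impure simplicial complexes model distributed systems whose processes can crash. In their three-valued epistemic logic, the knowledge and the local state of a crashed process are undefined. Randrianomentsoa, van Ditmarsch, and Kuznets axiomatized this logic for individual knowledge over the class of all complexes. For any finite set of agents, we extend their theorem to distributed knowledge, common knowledge, common distributed knowledge, and atoms saying who is alive. We also extend it to every class of models given by finitely many constraints, such as a bound on the number of crashes. Our axiom system is finitary and has only syntactic side conditions. Without common knowledge, it has finitely many schemes and is strongly complete. With common knowledge, it has a rule whose number of premises grows with the conclusion. We show that the usual format cannot be kept: for three or more agents and ordinary common knowledge of all groups, no finite set of rule schemes that are sound under arbitrary three-valued interpretations of their metavariables is complete, even if definability provisos are allowed.
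\end{abstract}

\section{Introduction}

This paper axiomatizes the three-valued logic of group knowledge on impure simplicial complexes. Its starting point is the theorem of Randrianomentsoa, van Ditmarsch, and Kuznets~\cite{RDK} that their system~$\Old$ derives exactly those formulae of individual knowledge that are never false in an impure complex. Arguments about distributed systems usually need more than this. They refer to shared faces and to connectivity, which correspond to distributed and to common knowledge. They also assume something about failures, for instance that at most $t$ processes crash. We cover all of these, and we show that common knowledge forces a departure from the format of~$\Old$.

\paragraph{Knowledge and crashes}
In the topological view of distributed computing~\cite{HKR}, a vertex is a local state and a facet is a global state. A crashed agent contributes no vertex. The three-valued semantics of~\cite{DK} leaves the variables and the knowledge of such an agent undefined. Modus ponens and axiom~$\mathbf K$ then fail, and $\Old$ restricts them by semantic \emph{provisos} $\Gamma\ltimes\phi$, which require $\phi$ to be defined wherever all of~$\Gamma$ is.

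Distributed knowledge, life atoms, and simplicial sets are left for future work in~\cite{RDK}. The first two were given a three-valued semantics in~\cite{DKR}, together with a translation into two-valued logic, but the three resulting languages were left without axiomatizations. We know of no later one. Bisimulation for the language with life atoms is studied in~\cite{BDKR}. In the \emph{two-valued} semantics, where a dead agent knows everything, distributed knowledge is axiomatized in~\cite{GKLRa,GKLRb}. For common distributed knowledge, see~\cite{BS,DGLR}.

\paragraph{An example}
We interpret common knowledge in the same way as knowledge, with reachability in place of adjacency. Thus $C_B\phi$ is true if $\phi$ is true in some facet reachable through vertices of agents in~$B$, and false in none. In the model below, $p_c$ is true in~$X$ and false in~$Z$, and agent~$c$ is dead in~$Y$.
\begin{center}
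\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1pt}]
\draw[fill=gray!25] (0,0)--(2,0)--(1,1.5)--cycle;
\draw[fill=gray!25] (4,0)--(6,0)--(5,1.5)--cycle;
\draw (2,0)--node[above]{$Y$}(4,0);
\node[v] at (0,0){$b$}; \node[v] at (2,0){$a$}; \node[v] at (1,1.5){$1_c$};
\node[v] at (4,0){$b$}; \node[v] at (6,0){$a$}; \node[v] at (5,1.5){$0_c$};
\node at (1,.5){$X$}; \node at (5,.5){$Z$};
\end{tikzpicture}
\end{center}
The formula $\theta=p_c\to K_ap_c\land K_bp_c$ is true in both triangles and undefined in~$Y$. Hence the induction axiom $C_{\{a,b\}}\theta\to(p_c\to C_{\{a,b\}}p_c)$ is false in~$X$. The invariant $p_c$ is lost on the edge where it is undefined. Nor can several invariants be joined by a disjunction, which is undefined as soon as one disjunct is.

\paragraph{Our results}
The set of agents is finite and groups are non-empty. Let $\Theta$ be a finite set of \emph{constraints}, each saying that wherever a certain formula is true, so is one of a finite list of formulae.
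\begin{itemize}
\item A finitary Hilbert system~$\Sys$ is sound and complete for the simplicial models that obey~$\Theta$, and also for the finite ones (Theorem~\ref{th:main}). This holds for each language of Definition~\ref{def:lang}, including the four languages of~\cite{DKR} and their extensions by common and common distributed knowledge. Derivations stay within the chosen language. The logic of~\cite{RDK} is the case of the smallest language and $\Theta=\varnothing$.
\item Validity is decidable in exponential time (Corollary~\ref{cor:dec}). In the absence of common knowledge, the system has finitely many schemes and is strongly complete (Theorem~\ref{th:strong}).
\item For at least three agents and ordinary common knowledge of all groups, no set of uniformly sound rule schemes with a bounded number of modal subformulae is complete, even with provisos (Theorem~\ref{th:no}). Uniform soundness means soundness for all three-valued interpretations of the metavariables. All axioms and rules of~$\Old$ have it.
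\end{itemize}
The last result contrasts with classical common knowledge, which has a finite axiomatization~\cite{HM}.

Several of our tools are borrowed. Truncating an $\omega$-rule by means of a small-model bound is due to J\"ager, Kretz, and Studer~\cite{JKS}. Passing from multiple-conclusion rules to Hilbert rules is used for propositional weak Kleene logics in~\cite{GMR}. Our covering relation is a closure under orthogonality, as in phase semantics~\cite{Gir}. The canonical model combines prime theories, as in positive modal logic~\cite{Dunn}, with the argument of Rasiowa and Sikorski~\cite{RS}. Type elimination goes back to Pratt~\cite{Pratt}.

\paragraph{Outline}
Section~\ref{sec:models} gives the semantics and Section~\ref{sec:system} the axiom system. Sections~\ref{sec:sound} and~\ref{sec:complete} prove soundness and completeness. Section~\ref{sec:no} proves the negative result, and Section~\ref{sec:concl} lists open questions. Two semantic lemmas are proved in Appendix~\ref{app}.

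\section{Impure Simplicial Models and Group Knowledge}\label{sec:models}

Fix a finite non-empty set~$A$ of agents and pairwise disjoint, countably infinite sets~$P_a$ of \emph{local atoms}, one for each $a\in A$. A \emph{group} is a non-empty subset of~$A$.

\begin{defi}[Languages]\label{def:lang}
Let $\mathbb B$ be a set of groups that contains all singletons and is closed under non-empty subsets. Let $\mathbb G$ be a possibly empty set of non-empty subsets of~$\mathbb B$. Formulae are given by
\[
\phi::= p_a\mid a\mid\neg\phi\mid(\phi\land\phi)\mid\hD_B\phi\mid\hC_\G\phi
\qquad(a\in A,\ p_a\in P_a,\ B\in\mathbb B,\ \G\in\mathbb G),
\]
where the \emph{life atoms}~$a$ are either all included or all omitted.
\end{defi}

We fix one such language. The duals $D_B=\neg\hD_B\neg$ and $C_\G=\neg\hC_\G\neg$ express distributed and common distributed knowledge. We write $\hK_a$ and $K_a$ for $\hD_{\{a\}}$ and $D_{\{a\}}$. \emph{Ordinary} common knowledge of a group~$B$, written with $\hC_B$ and $C_B$, is the case $\G=\{\{a\}\mid a\in B\}$. The symbol~$\Diamond$ stands for any $\hD_B$ or~$\hC_\G$, and its \emph{family} $\G(\Diamond)$ is $\{B\}$ or~$\G$, respectively. We put $\phi\to\psi:=\neg(\phi\land\neg\psi)$. For a fixed $o_a\in P_a$, let $\top_a:=\neg(o_a\land\neg o_a)$ and $\top_B:=\bigwedge_{a\in B}\top_a$.

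\begin{defi}[Simplicial model]
A \emph{simplicial model} consists of a non-empty collection of non-empty finite sets of vertices, called \emph{simplices}, and of two maps $\chi$ and~$\ell$ on the vertices. The collection is closed under non-empty subsets. The \emph{color} $\chi(v)$ is an agent, $\chi$~is injective on each simplex, and $\ell(v)\subseteq P_{\chi(v)}$. For a simplex~$X$, put $\chi(X)=\{\chi(v)\mid v\in X\}$ and $\ell(X)=\bigcup_{v\in X}\ell(v)$. Maximal simplices are \emph{facets}.
\end{defi}

We define truth on a wider class of structures, a variant of the generalized epistemic models of~\cite{GKLRa}.

\begin{defi}[Pseudo-model]
A \emph{pseudo-model} has a non-empty set of \emph{worlds}. Each world~$w$ has a group $\chi(w)$ of live agents and a set $\ell(w)\subseteq\bigcup_{a\in\chi(w)}P_a$. A group~$B$ is \emph{alive} in~$w$ if $B\subseteq\chi(w)$. For every group~$B$, whether or not in~$\mathbb B$, there is an equivalence relation~$\sim_B$ on the worlds where $B$ is alive, such that
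\begin{itemize}
\item $w\sim_{B'}w'$ implies $w\sim_Bw'$ for $B\subseteq B'$;
\item $w\sim_{\{a\}}w'$ implies $\ell(w)\cap P_a=\ell(w')\cap P_a$.
\end{itemize}
The pseudo-model is \emph{facet-like} if $w\sim_{\chi(w)}w'$ implies $\chi(w')=\chi(w)$.
\end{defi}

Any non-empty set of simplices of a simplicial model is a pseudo-model, with $X\sim_BY$ iff $B\subseteq\chi(X\cap Y)$. The set of facets is facet-like.

Let $R_\Diamond$ be the transitive closure of $\bigcup_{B\in\G(\Diamond)}{\sim_B}$. It is an equivalence relation on the worlds where some member of $\G(\Diamond)$ is alive. If $wR_\Diamond w'$, we call $w'$ a \emph{$\Diamond$-successor} of~$w$.

\begin{defi}[Truth values]
The values \emph{undefined}, \emph{false}, and \emph{true} are ordered as $\vu<\vf<\vt$. The value $\val\phi_w$ is defined as follows.
\begin{itemize}
\item $\val{p_a}_w=\vu$ if $a\notin\chi(w)$. Otherwise it is $\vt$ if $p_a\in\ell(w)$ and $\vf$ if not.
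\item $\val a_w$ is $\vt$ if $a\in\chi(w)$ and $\vf$ if not.
\item The connectives $\neg$ and $\land$ return~$\vu$ if some argument is~$\vu$, and are classical otherwise.
\item $\val{\Diamond\phi}_w=\max\{\val\phi_{w'}\mid wR_\Diamond w'\}$, where $\max\varnothing=\vu$.
\end{itemize}
In a simplicial model, formulae are evaluated in the pseudo-model of its facets.
\end{defi}

Apart from $\hC_\G$, this is the facet semantics of~\cite{DKR}. Note that $\top_B$ is true where $B$ is alive and undefined elsewhere.

\begin{defi}[Constraints and validity]
A \emph{constraint} $\phi\To\Delta$ consists of a formula and a finite, possibly empty set of formulae. A pseudo-model \emph{obeys} it if some member of~$\Delta$ is true in each world where $\phi$ is true. For a finite set~$\Theta$ of constraints, a \emph{$\Theta$-model} is a simplicial model whose facets obey~$\Theta$. A formula is \emph{valid}, written $\vDash_\Theta\phi$, if it is false in no facet of any $\Theta$-model.
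\end{defi}

\begin{exa}\label{ex:adv}
An \emph{adversary} is a set~$\mathcal S$ of groups, the permitted sets of survivors. The constraints $\top_B\To\{\top_c\mid c\notin B\}$, for all groups $B\notin\mathcal S$, say that $\chi(X)\in\mathcal S$ for every facet~$X$. This covers pure complexes and complexes with at most $t$ crashes. As another example, $\neg b\land\hK_ab\To\varnothing$ says that $a$, when alive, always detects a crash of~$b$.
\end{exa}

In~\cite{RDK}, formulae are evaluated in all simplices. The next lemma, known without common knowledge from~\cite{DK,DKR}, shows that this gives the same validities.

\begin{lem}[Faces]\label{lem:faces}
Consider a simplicial model and a formula~$\phi$ without life atoms.
\begin{enumerate}[(a)]
\item In the pseudo-model of all simplices, if $\phi$ is defined in~$X$, then it has the same value in every $Y\supseteq X$.
\item Let $U$ be a set of simplices that contains all facets. The value of~$\phi$ in $X\in U$ is the same in the pseudo-model~$U$ as in that of all simplices.
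\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Pseudo-models can be unravelled into infinite complexes~\cite{GKLRa}. We use a version that preserves finiteness.

\begin{lem}[Realization]\label{lem:real}
Let $M$ be a pseudo-model that obeys~$\Theta$, and that is facet-like if the language has life atoms. There is a $\Theta$-model, finite if $M$ is, with the following property: for each world~$w$ of~$M$, some facet makes true all formulae that are true in~$w$.
\end{lem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\section{Axiom System $\Sys$}\label{sec:system}

Assumptions about crashes change the logic even in the smallest language.

\begin{lem}[Incompleteness for adversaries]
If an adversary~$\mathcal S$ omits a group~$B$ with at least two members, then $\Old$ is incomplete for the models whose facets have their color sets in~$\mathcal S$.
\end{lem}
\begin{proof}
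Take distinct $a,b\in B$ and let $\beta=\top_B\land\neg p_b\land\bigwedge_{c\notin B}K_a(p_b\land\top_c)$, dropping the last part if $B=A$. Suppose that $\beta$ is true in~$X$. If some $c\notin B$ were alive in~$X$, then $p_b\land\top_c$ would be false there, and so would $K_a(p_b\land\top_c)$. Hence $\chi(X)=B$, and $\neg\beta$ is valid for~$\mathcal S$.

However, $\beta$ is satisfiable. Take a facet with colors~$B$ in which $p_b$ is false, and attach to its $a$-vertex a facet with colors~$A$ in which $p_b$ is true. Since $\Old$ is sound for all simplicial models~\cite{RDK}, it does not derive~$\neg\beta$.
\end{proof}

Our system is built around the abbreviation
\[
\phi\ex\psi:=\neg(\phi\land\psi).
\]
This formula is valid iff $\phi$ and~$\psi$ are never true together. A constraint $\phi\To\Delta$ will become the rule that whatever excludes every member of~$\Delta$ also excludes~$\phi$. Each case has its own premise, so the cases need not be defined in the same facets.

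A formula is \emph{$B$-local} if it is $p_a$ or $\neg p_a$ with $a\in B$, or has the form $\hD_{B'}\psi$ with $B'\subseteq B$. We omit braces around listed sets. We write $\phi\Leftrightarrow\Delta$ for the constraint $\phi\To\Delta$ together with all constraints $\delta\To\phi$ for $\delta\in\Delta$.

\begin{defi}[Basic constraints]
The \emph{basic constraints} are all instances of the following that belong to the language.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\mathbf{B1}&\phi\land\psi\To\phi\qquad\phi\land\psi\To\psi\qquad\phi\To\phi\land\phi\\
\mathbf{B2}&\phi\land\neg\phi\To\varnothing\qquad\neg\neg\phi\Leftrightarrow\phi\\
\mathbf{B3}&\neg(\phi\land\psi)\Leftrightarrow\neg\phi\land\psi,\ \phi\land\neg\psi,\ \neg\phi\land\neg\psi\\
\mathbf{A}&\top_a\Leftrightarrow p_a,\neg p_a\qquad\phi\To\{\top_a\mid a\in A\}\\
\mathbf{Neg}&\neg\Diamond\phi\To\Diamond\neg\phi\qquad\Diamond\neg\phi\To\Diamond\phi,\neg\Diamond\phi\\
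\mathbf{D1}&\hD_B\phi\To\top_a&a\in B\\
\mathbf{D2}&\phi\land\top_B\To\hD_B\phi\\
\mathbf{D3}&\hD_B\lambda\To\lambda&\lambda\text{ is $B$-local}\\
\mathbf{C}&\hD_B\phi\To\hC_\G\phi\qquad\hD_B\hC_\G\phi\To\hC_\G\phi&B\in\G\\
\mathbf{L1}&\phi\To a,\neg a\qquad a\Leftrightarrow\top_a\\
\mathbf{L2}&\hD_Bc\To\{\top_b\mid b\notin B\}&c\notin B
\end{array}
\]
\end{defi}

\begin{defi}[Axiom system $\Sys$]
The system has the four rules
\[
\mathbf{Sym}\ \frac{\phi\ex\psi}{\psi\ex\phi}\qquad
\mathbf{Assoc}\ \frac{(\gamma\land\phi)\ex\psi}{\gamma\ex(\phi\land\psi)}\qquad
\mathbf{Adj}\ \frac{\hD_B\phi\ex\psi}{\phi\ex\hD_B\psi}\qquad
\mathbf{End}\ \frac{\neg\phi\ex\neg\phi}{\phi}.
\]
For each constraint $\phi\To\delta_1,\dots,\delta_k$ that is basic or belongs to~$\Theta$, it has the rule
\[
\frac{\gamma\ex\delta_1\quad\cdots\quad\gamma\ex\delta_k}{\gamma\ex\phi},
\]
which is an axiom if $k=0$. Finally, for each $\G\in\mathbb G$ it has the rule
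\[
\mathbf{Path}\ \frac{\gamma\ex\hD_{B_1}\cdots\hD_{B_k}\phi\quad\text{for all }1\le k\le2^{|A|}3^{|\Sigma|}\text{ and }B_1,\dots,B_k\in\G}{\gamma\ex\hC_\G\phi},
\]
where $\Sigma$ is the set of all subformulae of $\gamma\land\hC_\G\phi$ and of the formulae in~$\Theta$. We write $\vdash_\Theta\phi$, or just $\vdash\phi$, if $\phi$ is derivable.
\end{defi}

Each rule instance has finitely many premises and can be recognized syntactically. For $\mathbb G=\varnothing$ there are finitely many schemes, with $p_a$ counted as a schematic letter.

\section{Soundness}\label{sec:sound}

Only the bound in $\mathbf{Path}$ needs preparation. Let $\Sigma$ be a finite set of formulae that is closed under subformulae and contains the formulae in~$\Theta$.

\begin{defi}[Types]
A \emph{type}~$\tau$ consists of a group $\chi(\tau)$ and a value $\tau(\phi)$ for each $\phi\in\Sigma$. The following are required, for formulae in~$\Sigma$.
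\begin{enumerate}[(i)]
\item $\tau(p_a)\ne\vu$ iff $a\in\chi(\tau)$. The value $\tau(a)$ is $\vt$ if $a\in\chi(\tau)$ and $\vf$ if not. The tables for $\neg$ and $\land$ are respected.
\item $\tau(\psi)\le\tau(\Diamond\psi)$ if some member of $\G(\Diamond)$ is included in~$\chi(\tau)$.
\item If $\phi\To\Delta$ is in~$\Theta$ and $\tau(\phi)=\vt$, then $\tau(\delta)=\vt$ for some $\delta\in\Delta$.
\end{enumerate}
Put $\ell(\tau)=\{p_a\in\Sigma\mid\tau(p_a)=\vt\}$. For types in which $B$ is alive, let $\tau\sim_B\tau'$ mean that
\begin{itemize}
\item $\chi(\tau)=B$ iff $\chi(\tau')=B$;
\item $\tau$ and $\tau'$ agree on all $p_a\in\Sigma$ with $a\in B$;
\item they agree on all $\Diamond\psi\in\Sigma$ such that some member of $\G(\Diamond)$ is included in~$B$.
\end{itemize}
This makes every non-empty set~$T$ of types a facet-like pseudo-model. We call~$T$ \emph{good} if, whenever $\tau\in T$ and $\tau(\Diamond\psi)\ne\vu$, some $\Diamond$-successor~$\tau'$ of~$\tau$ in this pseudo-model has $\tau'(\psi)=\tau(\Diamond\psi)$.
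\end{defi}

There are at most $2^{|A|}3^{|\Sigma|}$ types.

\begin{lem}[Small pseudo-models]\label{lem:types}\hfill
\begin{enumerate}[(a)]
\item In a good set, $\val\phi_\tau=\tau(\phi)$ for all $\phi\in\Sigma$. In particular, a good set obeys~$\Theta$.
\item The types of the facets of a $\Theta$-model form a good set.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We use induction on~$\phi$. Atoms and connectives are covered by~(i). If $\tau'$ is a $\Diamond$-successor of~$\tau$, then $\tau'(\psi)\le\tau'(\Diamond\psi)=\tau(\Diamond\psi)$, by (ii) and the definition of~$\sim_B$. By goodness, this bound is attained unless it is~$\vu$. Hence $\val{\Diamond\psi}_\tau=\tau(\Diamond\psi)$.

(b) The colors and the values of a facet clearly form a type. Let $X\sim_BY$ be facets. If $\chi(X)=B$, then $X\subseteq Y$ and so $X=Y$; the same holds if $\chi(Y)=B$. The two facets agree on the atoms of~$B$. If a member of $\G(\Diamond)$ is included in~$B$, they have the same $\Diamond$-successors. So their types are related by~$\sim_B$. Paths of facets therefore give paths of types, and a facet attaining the maximum in $\val{\Diamond\psi}_X$ supplies the required type.
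\end{proof}

\begin{thm}[Soundness]\label{th:sound}
If\/ $\vdash_\Theta\phi$, then $\vDash_\Theta\phi$.
\end{thm}
\begin{proof}
In $\mathbf{Sym}$, $\mathbf{Assoc}$, and $\mathbf{End}$, the premise and the conclusion are false in the same facets. In $\mathbf{Adj}$, each of them is valid iff no $\Theta$-model has facets $X\sim_BY$ with $\phi$ true in~$X$ and $\psi$ true in~$Y$.

Every simplicial model obeys the basic constraints. For $\mathbf{Neg}$, if $\Diamond\phi$ is false, then $\phi$ is false in some successor, and the latter makes $\Diamond\phi$ defined. For $\mathbf{D3}$, a $B$-local formula has the same value in facets related by~$\sim_B$. For $\mathbf{L2}$, a facet with color set~$B$ is related by~$\sim_B$ only to itself. The other cases are immediate. Now let $\phi\To\Delta$ be basic or in~$\Theta$. If $\gamma\ex\phi$ is false in a facet of a $\Theta$-model, then $\gamma$, $\phi$, and hence some $\delta\in\Delta$ are true there. So the premise $\gamma\ex\delta$ is false.

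For $\mathbf{Path}$, suppose that $\gamma$ and $\hC_\G\phi$ are true in a facet of a $\Theta$-model. By Lemma~\ref{lem:types}, they are true in a member~$\tau$ of a good set~$T$. Take a shortest non-empty path in~$T$, with steps $\sim_{B_1},\dots,\sim_{B_k}$ for $B_i\in\G$, from~$\tau$ to a type where $\phi$ is true. Then $k\le|T|\le2^{|A|}3^{|\Sigma|}$, and both $\gamma$ and $\hD_{B_1}\cdots\hD_{B_k}\phi$ are true in~$\tau$. By Lemma~\ref{lem:real}, one of the premises is not valid.
\end{proof}

\begin{cor}[Finite models and decidability]\label{cor:dec}
A formula that is not valid is false in a facet of a finite $\Theta$-model. For each fixed language, $\vDash_\Theta\phi$ is decidable in time exponential in the length of $\phi$ and~$\Theta$.
\end{cor}
\begin{proof}
Let $\Sigma$ consist of the subformulae of~$\phi$ and of~$\Theta$. By Lemmas~\ref{lem:types} and~\ref{lem:real}, $\phi$ is not valid iff some good set has a member with $\tau(\phi)=\vf$, and in that case there is a finite countermodel. Start with all types and repeatedly delete a type that violates goodness. No member of a good set is ever deleted, and what remains is good or empty. This takes time polynomial in $2^{|A|}3^{|\Sigma|}$ and the length of the input.
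\end{proof}

\section{Completeness via the Canonical Pseudo-Model}\label{sec:complete}

The canonical model of~\cite{RDK} extends a consistent set by deciding just those formulae that the set forces to be defined. That is not enough here. The formula $\hC_{\{a,b\}}\phi$ can force one of $a$ and~$b$ to be alive without determining which, and so can a constraint. We therefore build sets that make such choices.

\begin{defi}[Covering]
A possibly infinite set~$\Delta$ \emph{covers}~$\phi$, written $\phi\lhd\Delta$, if for every formula~$\gamma$,
\[
\vdash\gamma\ex\delta\ \text{ for all }\delta\in\Delta\qquad\Longrightarrow\qquad\vdash\gamma\ex\phi.
\]
We write $\phi\lhd\psi$ for $\phi\lhd\{\psi\}$. Connectives are applied to sets member by member. We put
\[
\Pi_\G(\phi):=\{\hD_{B_1}\cdots\hD_{B_k}\phi\mid k\ge1,\ B_1,\dots,B_k\in\G\}.
\]
\end{defi}

\begin{lem}[Properties of covering]\label{lem:cover}\hfill
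\begin{enumerate}[(a)]
\item We have $\phi\lhd\phi$ and $\hC_\G\phi\lhd\Pi_\G(\phi)$. If $\phi\To\Delta$ is basic or in~$\Theta$, then $\phi\lhd\Delta$.
\item If $\phi\lhd\Delta$, and $\delta\lhd\Delta'$ for all $\delta\in\Delta$, then $\phi\lhd\Delta'$.
\item If $\phi\lhd\Delta$, then $\theta\land\phi\lhd\theta\land\Delta$, \ $\phi\land\theta\lhd\Delta\land\theta$, and $\hD_B\phi\lhd\hD_B\Delta$.
\item If $\theta\lhd\phi$ and $\theta\lhd\psi$, then $\theta\lhd\phi\land\psi$.
\item If $\lambda$ is $B$-local, then $\hD_B\phi\land\lambda\lhd\hD_B(\phi\land\lambda)$.
\end{enumerate}
\end{lem}
\begin{proof}
Clauses (a) and~(b) follow directly from the rules and the definition.

(c) Applying $\mathbf{Sym}$ and $\mathbf{Assoc}$ alternately to $\gamma\ex(\phi\land\psi)$ returns to this formula after six steps. The cycle shows that
\begin{equation}\label{eq:cyc}
\gamma\ex(\phi\land\psi),\qquad(\psi\land\gamma)\ex\phi,\qquad(\gamma\land\phi)\ex\psi
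\end{equation}
are interderivable. By $\mathbf{Adj}$ and $\mathbf{Sym}$, so are
\begin{equation}\label{eq:adj}
\gamma\ex\hD_B\phi\qquad\text{and}\qquad\hD_B\gamma\ex\phi.
\end{equation}
The three claims follow by applying $\phi\lhd\Delta$ with $\gamma\land\theta$, $\theta\land\gamma$, and $\hD_B\gamma$, respectively, in place of~$\gamma$.

(d) By $\mathbf{B1}$ and~(c), $\theta\lhd\theta\land\theta\lhd\theta\land\psi\lhd\phi\land\psi$.

(e) Assume $\vdash\gamma\ex\hD_B(\phi\land\lambda)$. By \eqref{eq:adj}, \eqref{eq:cyc}, and $\mathbf{Sym}$, we get $\vdash\phi\ex(\lambda\land\hD_B\gamma)$. By $\mathbf{B1}$, $\mathbf{D3}$, and (b)--(d), we have $\hD_B(\lambda\land\gamma)\lhd\lambda\land\hD_B\gamma$. Hence $\vdash\phi\ex\hD_B(\lambda\land\gamma)$. Now \eqref{eq:adj} and $\mathbf{Sym}$ give $\vdash(\lambda\land\gamma)\ex\hD_B\phi$, and \eqref{eq:cyc} gives $\vdash\gamma\ex(\hD_B\phi\land\lambda)$.
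\end{proof}

\begin{defi}[Points]
The \emph{tame} sets are those obtained from finite sets of formulae and from sets $\Pi_\G(\phi)$ by finitely many operations $\Delta\mapsto\theta\land\Delta$ and $\Delta\mapsto\hD_B\Delta$. A set~$F$ of formulae is \emph{prime} if it meets every tame set that covers a member of~$F$. A \emph{point} is a non-empty prime set that is closed under conjunction.
\end{defi}

There are countably many tame sets. Since singletons are tame, a prime set that contains~$\phi$ also contains every~$\psi$ with $\phi\lhd\psi$. By $\mathbf{B2}$, no point contains a formula together with its negation.

\begin{lem}[Lindenbaum Lemma]\label{lem:lind}
Let $F$ be prime and $\psi\in F$. Let $\Lambda$ be a set of formulae such that $\theta\land\lambda\in F$ for all $\theta\in F$ and $\lambda\in\Lambda$. Then there is a point~$\Gamma$ with $\Lambda\cup\{\psi\}\subseteq\Gamma\subseteq F$.
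\end{lem}
\begin{proof}
List the tame sets as $\Delta_0,\Delta_1,\dots$, each infinitely often. List $\Lambda$ as $\lambda_0,\lambda_1,\dots$, with repetitions if needed. We define formulae $\psi_i\in F$, starting from $\psi_0=\psi$. Put $\psi_i'=\psi_i\land\lambda_i$, or $\psi'_i=\psi_i$ if $\Lambda$ is empty. Then $\psi'_i\in F$. If $\psi_i'\lhd\Delta_i$, then
\[
\psi_i'\lhd\psi_i'\land\psi_i'\lhd\psi_i'\land\Delta_i.
\]
The last set is tame, so we can choose $\psi_{i+1}\in F\cap(\psi_i'\land\Delta_i)$. Otherwise put $\psi_{i+1}=\psi_i'$. In both cases $\psi_{i+1}\lhd\psi_i'\lhd\psi_i$.

Let $\Gamma=\{\phi\mid\psi_i\lhd\phi\text{ for some }i\}$. Then $\Lambda\cup\{\psi\}\subseteq\Gamma\subseteq F$, and $\Gamma$ is closed under conjunction by Lemma~\ref{lem:cover}(d). Suppose that $\psi_i\lhd\phi\lhd\Delta$ with $\Delta$ tame, and take $j\ge i$ with $\Delta_j=\Delta$. Then $\psi_j'\lhd\Delta_j$, so $\psi_{j+1}=\psi'_j\land\delta$ for some $\delta\in\Delta$. This~$\delta$ is in~$\Gamma$. Thus $\Gamma$ is prime.
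\end{proof}

\begin{defi}[Canonical pseudo-model]
Assume that a point exists. The worlds of~$M^c$ are the points. We put $\chi(\Gamma)=\{a\mid\top_a\in\Gamma\}$ and let $\ell(\Gamma)$ be the set of local atoms in~$\Gamma$. Let $B$ be alive in $\Gamma$ and~$\Gamma'$. If $B\in\mathbb B$, then $\Gamma\sim_B\Gamma'$ means that the two points contain the same $B$-local formulae. If $B\notin\mathbb B$, it means that $\Gamma=\Gamma'$.
\end{defi}

By~$\mathbf A$, the set $\chi(\Gamma)$ is non-empty and contains the owner of every atom in~$\ell(\Gamma)$. The conditions on~$\sim_B$ hold because $\mathbb B$ contains the singletons and is closed under non-empty subsets. So $M^c$ is a pseudo-model.

\begin{lem}[Existence Lemma]\label{lem:exist}
For every point~$\Gamma$, we have $\Diamond\phi\in\Gamma$ iff some $\Diamond$-successor of\/~$\Gamma$ contains~$\phi$. If the language has life atoms, then $M^c$ is facet-like.
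\end{lem}
\begin{proof}
We start with~$\hD_B$. If $\Gamma\sim_B\Gamma'$ and $\phi\in\Gamma'$, then $\hD_B\phi\in\Gamma'$ by $\mathbf{D2}$. This formula is $B$-local, so it is in~$\Gamma$.

Conversely, let $\hD_B\phi\in\Gamma$. The set $F=\{\psi\mid\hD_B\psi\in\Gamma\}$ is prime by Lemma~\ref{lem:cover}(c). Let $\Lambda$ be the set of $B$-local members of~$\Gamma$. By Lemma~\ref{lem:cover}(e), the Lindenbaum Lemma applies and gives a point~$\Gamma'$ with $\Lambda\cup\{\phi\}\subseteq\Gamma'\subseteq F$. If $\lambda\in\Gamma'$ is $B$-local, then $\hD_B\lambda\in\Gamma$, so $\lambda\in\Gamma$ by $\mathbf{D3}$. Thus the two points have the same $B$-local members. The group~$B$ is alive in~$\Gamma$ by $\mathbf{D1}$. By~$\mathbf A$, for each $a\in B$ one of $o_a$ and $\neg o_a$ lies in~$\Lambda$, so $B$ is alive in~$\Gamma'$ as well. Hence $\Gamma\sim_B\Gamma'$.

If $\hC_\G\phi\in\Gamma$, then $\Gamma$ meets $\Pi_\G(\phi)$. Repeated use of the case of~$\hD_B$ gives a path to a point that contains~$\phi$. Conversely, given such a path, that case and~$\mathbf C$ put $\hC_\G\phi$ into each earlier point of the path, working backwards.

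For the last claim, let $\Gamma\sim_B\Gamma'$ with $B=\chi(\Gamma)$, and suppose that $c\in\chi(\Gamma')\setminus B$. Then $\Gamma\ne\Gamma'$, so $B\in\mathbb B$. We have $c\in\Gamma'$ by $\mathbf{L1}$, and hence $\hD_Bc\in\Gamma$. By $\mathbf{L2}$, an agent outside~$B$ is alive in~$\Gamma$, a contradiction.
\end{proof}

\begin{lem}[Truth Lemma]\label{lem:truth}
In $M^c$, a formula~$\phi$ is true in~$\Gamma$ iff $\phi\in\Gamma$, and false in~$\Gamma$ iff $\neg\phi\in\Gamma$. Consequently, $M^c$ obeys~$\Theta$.
\end{lem}
\begin{proof}
We prove both equivalences by induction on~$\phi$. For atoms they follow from $\mathbf A$ and $\mathbf{L1}$, since no point contains a formula and its negation. For $\neg\psi$ they follow from $\mathbf{B2}$, and for $\psi\land\theta$ from $\mathbf{B1}$ and $\mathbf{B3}$.

Let $\phi=\Diamond\psi$. By the induction hypothesis and Lemma~\ref{lem:exist}, $\phi$ is true iff $\Diamond\psi\in\Gamma$. It is false iff $\psi$ is false in some successor and true in none, that is, iff $\Diamond\neg\psi\in\Gamma$ and $\Diamond\psi\notin\Gamma$. By $\mathbf{Neg}$ and $\mathbf{B2}$, this is equivalent to $\neg\Diamond\psi\in\Gamma$.

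Finally, $M^c$ obeys~$\Theta$ by Lemma~\ref{lem:cover}(a), because points are prime.
\end{proof}

\begin{thm}[Completeness]\label{th:main}
For every language of Definition~\ref{def:lang}, every finite set~$\Theta$ of constraints in it, and every formula~$\phi$ of it, the following are equivalent:
\begin{enumerate}[(i)]
\item $\vdash_\Theta\phi$;
\item $\vDash_\Theta\phi$;
\item $\phi$ is false in no facet of any finite $\Theta$-model.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{th:sound} and Corollary~\ref{cor:dec}, it remains to derive (i) from~(ii). Suppose that $\phi$ is not derivable. Let $F$ be the set of formulae that are not covered by~$\varnothing$. It is prime by Lemma~\ref{lem:cover}(b). It contains~$\neg\phi$, since otherwise $\vdash\neg\phi\ex\neg\phi$, and $\mathbf{End}$ would give $\vdash\phi$. By Lemma~\ref{lem:lind}, some point contains~$\neg\phi$. By Lemmas~\ref{lem:exist}, \ref{lem:truth}, and~\ref{lem:real}, $\phi$ is false in a facet of a $\Theta$-model.
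\end{proof}

\begin{thm}[Strong completeness]\label{th:strong}
Let $\mathbb G=\varnothing$. Suppose that no facet of a $\Theta$-model makes all members of a set\/~$\Gamma$ true and $\phi$ false. Then $\vdash_\Theta\phi$, or $\vdash_\Theta\bigwedge\Gamma_0\to\phi$ for a finite non-empty $\Gamma_0\subseteq\Gamma$.
\end{thm}
\begin{proof}
Call a set satisfiable if all its members are true in one facet of a $\Theta$-model. Suppose that the conclusion fails. By Theorem~\ref{th:main}, every finite subset of $\Lambda=\Gamma\cup\{\neg\phi\}$ is satisfiable. Let $F$ consist of all~$\psi$ such that $\Lambda_0\cup\{\psi\}$ is satisfiable for every finite $\Lambda_0\subseteq\Lambda$. Then $\neg\phi\in F$, and $F$ is closed under conjunction with members of~$\Lambda$.

To see that $F$ is prime, let $\psi\lhd\Delta$ with $\Delta$ tame and disjoint from~$F$. Since $\mathbb G=\varnothing$, the set~$\Delta$ is finite. So there is a conjunction~$\gamma$ of members of~$\Lambda$ such that $\gamma\ex\delta$ is valid, and hence derivable, for all $\delta\in\Delta$. Then $\gamma\ex\psi$ is derivable, and hence valid. Thus $\psi\notin F$.

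By Lemma~\ref{lem:lind}, $\Lambda$ is included in a point. As in the previous proof, it is therefore satisfiable, contrary to the assumption.
\end{proof}

\begin{rem}[Semi-simplicial sets]
Consider a chromatic semi-simplicial set~\cite{GKLRa} with a valuation on its vertices. Its non-empty maximal simplices form a facet-like pseudo-model, in which $X\sim_BY$ means that $X$ and~$Y$ have the same $B$-face. By Lemma~\ref{lem:real}, admitting these structures adds no countermodels. So Theorems~\ref{th:main} and~\ref{th:strong} hold for them too.
\end{rem}

\section{Reflections on the Rule for Common Knowledge}\label{sec:no}

One would like to replace $\mathbf{Path}$ by an induction scheme, perhaps restricted by a proviso as modus ponens is in~$\Old$. We now show that this cannot be done. In this section $\Theta=\varnothing$.

\begin{defi}[Rule schemes]
A \emph{scheme} is a formula that may also contain metavariables. A \emph{rule scheme} has finitely many schemes as premises, one scheme as conclusion, and finitely many \emph{provisos} $\theta_1,\dots,\theta_k\ltimes\theta$ made of schemes. Axioms are rule schemes without premises. The \emph{degree} of a rule scheme is the number of distinct subformulae of the form $\Diamond\theta$ in all these schemes.

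A proviso \emph{holds} in a model if $\theta$ is defined in every facet where all~$\theta_i$ are. An \emph{instance} of the rule is obtained by substituting formulae for the metavariables so that the provisos hold in all simplicial models.

An \emph{interpretation} in a simplicial model assigns to each metavariable a function from facets to $\{\vu,\vf,\vt\}$. The rule scheme is \emph{uniformly sound} if, in every model and under every interpretation such that the provisos hold and no premise is false anywhere, the conclusion is false nowhere.
\end{defi}

Uniform soundness is what a soundness proof establishes if it works inside one model and does not inspect the substituted formulae. The axioms and rules of~$\Old$ are uniformly sound and have degree at most~$3$. The same is true of our rules other than $\mathbf{Path}$.

\begin{thm}[No schematic axiomatization]\label{th:no}
Let $|A|\ge3$, and let the operators $\hC_\G$ of the language be exactly the ordinary ones $\hC_B$, for all groups~$B$. Distributed knowledge and life atoms may be present or absent. For every~$r$, some valid formula is not derivable by uniformly sound rule schemes of degree at most~$r$. In particular, no finite set of uniformly sound rule schemes is complete.
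\end{thm}

The valid formula will describe a graph in which each vertex leads, in at most~$n$ steps, to a terminal vertex carrying a bit. This bit is invariant along edges, but in our model a single formula can read it from only four distances. So a rule of small degree cannot exploit the invariant.

Fix~$r$ and put $n=12r+4$. Name three of the agents $0,1,2$, and calculate with these colors modulo~$3$. For each of them, choose distinct atoms $t_x,q_x\in P_x$. A vertex of color~$x$ is \emph{terminal} if $t_x$ holds in it. There is an \emph{arrow} from~$v$ to~$v'$ if they share a facet and have colors $x$ and~$x+1$. Define
\begin{align*}
\mu_x^0&=\neg t_x,&\nu_x^0&=t_x\land q_x,&\bar\nu_x^0&=t_x\land\neg q_x,\\
\mu_x^{k+1}&=\neg t_x\land\hK_x\mu_{x+1}^k,&\nu_x^{k+1}&=\hK_x\nu_{x+1}^k,&\bar\nu_x^{k+1}&=\hK_x\bar\nu_{x+1}^k.
\end{align*}
Thus $\mu_x^k$ is true iff some walk of $k$ arrows from the $x$-vertex has only non-terminal vertices. Likewise, $\nu_x^k$ (respectively~$\bar\nu_x^k$) is true iff some walk of $k$ arrows from that vertex ends in a terminal vertex whose $q$-atom is true (false). The \emph{forbidden} formulae are, for $x\in\{0,1,2\}$,
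\[
\neg t_x\land\neg\hC_{\{x,x+1\}}t_x,\qquad\qquad\mu_x^n,\qquad\qquad\nu_x^k\land\bar\nu_x^l\quad(k,l\le n+1).
\]
Writing $\hC$ for $\hC_{\{0,1,2\}}$, we put
\[
\zeta:=\hC\nu_0^0\land\hC\bar\nu_0^0\land\bigwedge_{\beta\text{ forbidden}}\neg\hC\beta.
\]

\begin{lem}\label{lem:valid}
The formula $\neg\zeta$ is valid.
\end{lem}
\begin{proof}
Suppose that $\zeta$ is true in a facet. No forbidden formula is true in any of its $\hC$-successors. Let $V$ be the set of vertices of colors $0,1,2$ in these successors. Every facet that meets~$V$ is a successor, so $V$ is closed under arrows.

Let $v\in V$ be non-terminal and of color~$x$. If no arrow left~$v$, then the facets containing~$v$ would form a class of $\hC_{\{x,x+1\}}$, and the first forbidden formula would be true in them. So an arrow leaves~$v$. Since $\mu_x^n$ is forbidden, every vertex of~$V$ thus reaches a terminal vertex by at most $n$ arrows.

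By the third kind of forbidden formula, all terminal vertices reached from $v\in V$ by at most $n+1$ arrows agree on the value of their $q$-atom. Call this value the bit of~$v$. The two ends of an arrow then have the same bit. Any two vertices of~$V$ in a common facet are joined by an arrow, so the bit is constant on~$V$. This contradicts the first two conjuncts of~$\zeta$.
\end{proof}

We next make $\zeta$ true under a modified reading of common knowledge. For $\varepsilon\in\{0,1\}$, let $H_\varepsilon$ be the following simplicial model. It has a vertex~$h_a$ of color~$a$ for each $a\in A$. It also has vertices $(i,d)$ of color $i\bmod3$, for $0\le i\le n$ and $d\in\mathbb N$, and we call~$i$ the \emph{height}. The facets are
\begin{itemize}
\item the \emph{hub} $\{h_a\mid a\in A\}$;
\item the edges $\{(i,d),(i+1,d')\}$ with $i<n$ and $|d-d'|\le1$;
\item the edges $\{(i,0),h_{(i+1)\bmod3}\}$ with $i<n$.
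\end{itemize}
The terminal vertices are $h_0,h_1,h_2$ and the vertices of height~$n$. Their $q$-atoms are true iff $\varepsilon=1$. No other local atom is true anywhere. Let $H$ be the disjoint union of the two \emph{halves} $H_0$ and~$H_1$.

Distinct facets of~$H$ share at most one vertex, and a shared vertex has color $0$, $1$, or~$2$. The modalities therefore fall into three kinds.
\begin{itemize}
\item $\hC_B$ is \emph{wide} if $B$ contains at least two of $0,1,2$.
\item For $x\in\{0,1,2\}$, the modalities \emph{of color~$x$} are $\hK_x$ and all $\hC_B$ with $B\cap\{0,1,2\}=\{x\}$. Their relation is~$\sim_{\{x\}}$.
\item All others are \emph{trivial}. They relate a facet at most to itself, and whether they do so depends only on its colors.
\end{itemize}
For $i<n$, the edges between heights $i$ and~$i+1$ in one half form a connected graph. It is joined to the hub by an edge with the same two colors. Using the graph above or the graph below a given vertex, we obtain the following.
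\begin{quote}
$(\dagger)$\quad Let $\hC_B$ be wide. If a facet contains a vertex with height in $[1,n-1]$ and color in~$B$, then it is a $\hC_B$-successor of the hub of its half.
\end{quote}
Define the \emph{modified values} $\val\phi^*$ on~$H$ by the usual clauses, except that for each wide modality the classes of the two hubs are merged into one.

\begin{lem}\label{lem:star}
A formula has a modified value other than~$\vu$ in exactly those facets of~$H$ where it is defined. In both hubs, $\val\zeta^*=\vt$.
\end{lem}
\begin{proof}
In a hub all agents are alive and all relations are reflexive, so every formula is defined there under both readings. Hence a formula that begins with a wide modality is defined, under both readings, throughout the classes that were merged. The first claim follows by induction.

The first two conjuncts of~$\zeta$ are witnessed by the two hubs. Forbidden formulae are defined in the hubs, so it remains to see that none has modified value~$\vt$ anywhere. A non-terminal vertex of color $x\in\{0,1,2\}$ has a height $i<n$. It is connected to the hub through the colors $x$ and~$x+1$, and $t_x$ is true in the hub. This excludes the first kind. Arrows between non-terminal vertices increase the height, so a walk of non-terminal vertices has fewer than $n$ arrows. This excludes the second kind. The third is excluded because the terminal vertices of one half agree on their $q$-atoms.
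\end{proof}

For $x\in\{0,1,2\}$, a formula \emph{has color~$x$} if it belongs to~$P_x$ or begins with a modality of color~$x$. Its modified value in a facet depends only on the $x$-vertex of that facet, and is~$\vu$ if there is none.

\begin{lem}[Four heights]\label{lem:four}
Let $\beta$ have color~$x$, and let $d$ exceed its modal depth. There are at most four heights $i\equiv x\pmod3$ such that $\beta$ has different modified values in the two copies of $(i,d)$.
\end{lem}
\begin{proof}
The \emph{constituents} of a formula~$\psi$ are obtained by decomposing it through $\neg$, $\land$, and trivial modalities, until atoms or other modalities are reached. The modified value of~$\psi$ in a facet is determined by the colors of the facet and the modified values of the constituents. If $\psi$ is defined, then so are all its constituents.

For each~$\beta$ that has a color~$x$, we define a finite set $E(\beta)$ of integers. For an atom it is~$\{0\}$. For $\beta=\Diamond\psi$, it is the union of~$\{0\}$ and the sets $\sigma(\beta')+E(\beta')$. Here $\beta'$ ranges over the constituents of~$\psi$ that have a color~$y$, and $\sigma(\beta')\in\{-1,0,1\}$ is congruent to $y-x$ modulo~$3$. We show by induction on~$\beta$ that, for all heights $i\equiv x$ and all $d$ above the modal depth of~$\beta$:
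\begin{enumerate}[(1)]
\item if $\beta$ is defined in a copy of $(i,d)$, then $i+E(\beta)\subseteq[0,n]$;
\item if $i+E(\beta)\subseteq[2,n-2]$, then $\beta$ has the same modified value in both copies.
\end{enumerate}
Both are clear for atoms. Let $\beta=\Diamond\psi$. As $d>0$, each facet containing $(i,d)$ is an edge to a vertex $(i\pm1,d')$ with $d'\ge d-1$. So the induction hypothesis applies to the constituents of~$\psi$ at both ends of the edge. An end that has the color of a constituent~$\beta'$ has height $i+\sigma(\beta')$.

For (1), $\psi$ is defined in one of these edges. So every constituent~$\beta'$ with a color is defined in a vertex of height $i+\sigma(\beta')$, and the induction hypothesis gives the claim.

For (2), compare the two copies of such an edge. A constituent with a color is either undefined in both, or has equal values by the induction hypothesis. Both ends have heights in $[1,n-1]$, and the group of a wide modality contains the color of one of them. By~$(\dagger)$, the two copies lie in the merged class, so constituents that begin with a wide modality have equal values. The remaining constituents are life atoms and atoms of other agents, and their values here depend only on the colors. Thus $\psi$ has equal values in the two copies of each edge, which proves~(2).

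If the two values of~$\beta$ differ, then (1) applies and the hypothesis of~(2) fails. Hence $i+\min E(\beta)\in\{0,1\}$ or $i+\max E(\beta)\in\{n-1,n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
Call a formula \emph{$*$-valid} if its modified value is nowhere~$\vf$. By Lemmas~\ref{lem:valid} and~\ref{lem:star}, $\neg\zeta$ is valid but not $*$-valid. So it suffices to show that every instance of a uniformly sound rule scheme of degree at most~$r$ preserves $*$-validity. Fix such an instance, and write $\theta'$ for the result of its substitution in a scheme~$\theta$.

Consider the at most~$r$ formulae $(\Diamond\theta)'$, where $\Diamond\theta$ occurs in the rule scheme. Let $d$ exceed their modal depths. There are $4r+1$ heights of each color in $[1,n-1]$. By Lemma~\ref{lem:four}, we can choose among them $i_0\equiv0$ and $i_1\equiv1$ with the following property for the vertices $v_0=(i_0,d)$ and $v_1=(i_1,d+2)$: each of the formulae under consideration that has color $x\in\{0,1\}$ has the same modified value in both copies of~$v_x$.

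Form~$H'$ from~$H$ by identifying the two copies of~$v_0$, and also the two copies of~$v_1$. No local atom is true in these vertices, so $H'$ is a simplicial model. No facet contains both $v_0$ and~$v_1$. Hence the facets of~$H'$ correspond bijectively to those of~$H$, and distinct facets still share at most one vertex. The relations of~$H'$ are as follows.
\begin{itemize}
\item Trivial modalities and those of color~$2$ have the same relations as in~$H$.
\item For a modality of color $x\in\{0,1\}$, the classes given by the two copies of~$v_x$ are merged.
\item For a wide~$\hC_B$, the group~$B$ contains $0$ or~$1$. By~$(\dagger)$, identifying the copies of~$v_x$ merges the classes of the two hubs if $x\in B$. It has no effect if $x\notin B$. So the ordinary relation in~$H'$ is the modified relation in~$H$.
\end{itemize}
Interpret each metavariable~$\xi$ in~$H'$ as the function $\val{\xi'}^*$. By induction, every subformula~$\theta$ of the rule scheme receives the function~$\val{\theta'}^*$. The only step that is not immediate concerns a modality of color~$x$ at~$v_x$. There the new value is the maximum of the two old ones, and these are equal by the choice of~$v_x$.

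The provisos of the instance hold in the simplicial model~$H$. By Lemma~\ref{lem:star}, the provisos of the rule scheme therefore hold in~$H'$ under our interpretation. If the premises of the instance are $*$-valid, then those of the scheme are false nowhere in~$H'$. By uniform soundness, the same is true of its conclusion. So the conclusion of the instance is $*$-valid.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have extended the completeness theorem of~\cite{RDK} to distributed knowledge, common and common distributed knowledge, and life atoms, over any class of models given by finitely many constraints. Finitely many schemes suffice for everything except common knowledge. For three or more agents and ordinary common knowledge of all groups, uniformly sound schemes of bounded degree do not suffice.

Theorem~\ref{th:no} leaves some cases open. It does not treat two agents, the language whose only common knowledge operator is~$C_A$, or languages with further common distributed knowledge operators. It also says nothing about rules that preserve validity without being uniformly sound, such as rules with a fresh atom. We do not know whether finitely many rules of that kind can replace $\mathbf{Path}$.

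\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:faces}]
Both parts are proved by induction on~$\phi$, and only the case $\phi=\Diamond\psi$ needs an argument.

(a) If $\Diamond\psi$ is defined in~$X$, then some $B\in\G(\Diamond)$ is alive in~$X$. So $X\sim_BY$, and the two simplices have the same $\Diamond$-successors.

(b) Every successor of~$X$ in~$U$ is also a successor among all simplices. Conversely, take a path of simplices from~$X$ to~$Z$, and enlarge each member after the first to a facet. This gives a path in~$U$ from~$X$ to a facet $Z'\supseteq Z$. By~(a), $\val\psi_Z\le\val\psi_{Z'}$ in the pseudo-model of all simplices. With the induction hypothesis, it follows that the two maxima agree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
We use additive secret sharing, a standard device from cryptography. The members of each group~$B$ hold shares whose sum identifies the $\sim_B$-class of the world.

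Choose an abelian group~$Q$ with at least as many elements as $M$ has worlds, and finite if $M$ is. For each group~$B$ of agents, fix an injection~$e_B$ from the $\sim_B$-classes into~$Q$. A \emph{sharing} for a world~$w$ is a family $s=(s_{B,a})$ of elements of~$Q$, indexed by all groups~$B$ and all $a\in B$, such that
\begin{equation}\label{eq:share}
\sum_{a\in B}s_{B,a}=e_B([w]_B)\qquad\text{for every group }B\subseteq\chi(w).
\end{equation}
Different equations involve different shares, so every world has a sharing. Put
\[
s^a=(s_{B,a})_{B\ni a},\qquad X(w,s)=\{(a,s^a)\mid a\in\chi(w)\}.
\]
Let $U$ be the set of all $X(w,s)$, and take the non-empty subsets of its members as simplices. The vertex $(a,s^a)$ of $X(w,s)$ gets color~$a$ and valuation $\ell(w)\cap P_a$. This is well defined, because $s_{\{a\},a}$ determines~$[w]_{\{a\}}$. We obtain a simplicial model, finite if $M$ is, and $U$ contains all its facets. It has the following two properties.

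\emph{Forth.} If $X(w,s)\sim_BX(w',s')$, then $B$ is alive in both worlds and $s^a=s'^a$ for all $a\in B$. By~\eqref{eq:share}, $w\sim_Bw'$.

\emph{Back.} Let $w\sim_Bw'$, and let $s$ be a sharing for~$w$. For groups $B'\subseteq B$, the family~$s$ already satisfies~\eqref{eq:share} for~$w'$, since $w\sim_{B'}w'$. For every other group $B'\subseteq\chi(w')$, choose $c\in B'\setminus B$ and change $s_{B',c}$ so that the equation for~$w'$ holds. The result is a sharing~$s'$ for~$w'$ with $X(w,s)\sim_BX(w',s')$.

These two properties transfer paths in both directions. By induction, every formula has the same value in the world $X(w,s)$ of~$U$ as in the world~$w$ of~$M$. In particular, $U$ obeys~$\Theta$.

Suppose first that $M$ is facet-like. If $X(w,s)\subseteq X(w',s')$, then $w\sim_{\chi(w)}w'$, so $\chi(w)=\chi(w')$ and the two simplices are equal. Hence $U$ is the set of facets, and we are done.

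Otherwise the language has no life atoms. By Lemma~\ref{lem:faces}(b), each facet has the same values in~$U$ as in the pseudo-model of facets, so we have a $\Theta$-model. By both parts of that lemma, any facet that includes $X(w,s)$ makes true all formulae that are true in~$w$.
\end{proof}

\end{document}
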